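# THE EXACT CONTRACTION FACTOR OF THE LAGGED DIFFUSIVITY ITERATION FOR TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lagged diffusivity iteration minimizes the cost $\frac12\|u-z\|^2+\alpha\int\sqrt{|\nabla u|^2+\beta^2}$, with $\alpha,\beta>0$, by solving linear diffusion problems. We determine its worst-case behavior exactly, without discretization, for every $z\in L^2$ on a bounded Lipschitz domain of any dimension. Let $G$ be the maximum norm of the gradient of the minimizer, and let $\rho=G/\sqrt{G^2+\beta^2}$, with $\rho=1$ if the minimizer is not Lipschitz. Then the supremum, over all initial guesses, of the factor by which $\nu$ steps reduce the excess cost equals $\rho^\nu$. For bounded data and linear elements on quasi-uniform meshes of a box, the one-step factors of the discrete iterations converge to $\rho$. On convex domains, $\rho<1$ if the oscillation of $z$ is less than $\sqrt{8\alpha\beta}$, or if $z$ is Hölder continuous with exponent greater than $1/3$. Both $8$ and $1/3$ are optimal.

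**Key Words.** denoising, total variation, lagged diffusivity, reweighted least squares, mesh independence.

**AMS(MOS) subject classification.** 65K10, 65N12, 49N60

## 1. Introduction.

Let $z\in L^2(\Omega)$ be a noisy signal or image on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge1$. In its smoothed form, the total variation method of Rudin, Osher, and Fatemi [22] replaces $z$ by the minimizer $u^*$ of

$$f(u)=\frac12\|u-z\|^2+\alpha\int_\Omega|\nabla u|_\beta,\qquad |\xi|_\beta\stackrel{\rm def}{=}\sqrt{|\xi|^2+\beta^2}. \tag{1.1}$$

Here $\alpha,\beta>0$, and $\|\cdot\|$ is the $L^2$ norm. Vogel and Oman [23] proposed computing $u^*$ by the iteration $u^{\nu+1}=F(u^\nu)$, where

$$u^{\nu+1}-\alpha\nabla\cdot\Big(\frac{\nabla u^{\nu+1}}{|\nabla u^\nu|_\beta}\Big)=z \tag{1.2}$$

with natural boundary conditions. The same scheme is known as Kačanov iteration and as iteratively reweighted least squares.

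Dobson and Vogel [11] proved that discretizations of (1.2) converge globally, and that they are contractions if $\alpha$ is small, if $\alpha$ is large, or if $z$ is small. Their constants blow up under mesh refinement. They identified the obstacle to a theory without discretization in more than one dimension: nothing controls $\|\nabla u^\nu\|_{L^\infty}$, so (1.2) need not remain uniformly elliptic.

Chan and Mulet [8] later obtained linear convergence for every fixed discretization. Asymptotic rates in finite dimensions are studied in [2, 20], and sublinear bounds in [5]. In function spaces, the analyses of Chambolle and Lions [7], Diening et al. [10], and Heid and Süli [16] use diffusivities that are bounded away from zero. The last two papers prove that the excess cost contracts, by a factor governed by ellipticity ratios.

We show that no control of the gradients of the iterates is needed, and that the contraction factor can be computed exactly. Set

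$$E(u)=f(u)-f(u^*),\qquad G=\|\nabla u^*\|_{L^\infty},\qquad \rho=\frac{G}{\sqrt{G^2+\beta^2}}, \tag{1.3}$$

with $G=\infty$ and $\rho=1$ if $u^*\notin W^{1,\infty}(\Omega)$. Our main result is that, for each individual datum $z$,

$$\sup_{u^0\ne u^*}\frac{E(u^\nu)}{E(u^0)}=\rho^\nu,\qquad \nu=1,2,\ldots, \tag{1.4}$$

where $u^0$ ranges over $W^{1,1}(\Omega)\cap L^2(\Omega)$. Thus the iteration contracts precisely when the denoised image is Lipschitz.

Throughout, "contraction" refers to the excess cost $E$, which dominates $\frac12\|u-u^*\|^2$. It does not refer to the distance between two orbits. When $\rho=1$, formula (1.4) excludes a uniform factor below one, but it does not say that any orbit fails to converge.

Sections 2 and 3 set up the problem and the iteration, and Section 4 proves (1.4). In Section 5 we show that the one-step factors of the discrete iterations converge to $\rho$, for bounded data and linear elements on quasi-uniform meshes of a box. In Section 6 we bound $\rho$ sharply in terms of $\alpha$, $\beta$, and $z$ when $\Omega$ is convex. Two thresholds appear there: the contrast $\sqrt{8\alpha\beta}$ and the Hölder exponent $1/3$.

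## 2. Mathematical Preliminaries.

As in [1, 11], the integral in (1.1) includes the mass of the singular part of $Du$ when $u\in BV(\Omega)$, and it is $+\infty$ outside $BV(\Omega)$. We use two standard facts [1, 9]. The functional $f$ has a unique minimizer $u^*\in L^2(\Omega)$. Also, there are $v_j\in C^\infty(\overline\Omega)$ with

$$v_j\to u^*\ \text{ in }L^2(\Omega),\qquad E(v_j)\to0. \tag{2.1}$$

Let $X=W^{1,1}(\Omega)\cap L^2(\Omega)$. For a vector $p$ with $|p|\le1$, define

$$B(\xi)=B_p(\xi)\stackrel{\rm def}{=}|\xi|_\beta-p\cdot\xi-\beta\sqrt{1-|p|^2}.$$

LEMMA 2.1. *Let $a=|\xi|_\beta$. Then, for every vector $\omega$,*

$$|\xi-ap|^2\le2aB(\xi),\qquad B(\xi+\omega)\le2B(\xi)+|\omega|^2/\beta. \tag{2.2}$$

*If $|p|<1$, put $c=\beta/\sqrt{1-|p|^2}$, $\xi^*=cp$, and $y=a-c$. Then $c=|\xi^*|_\beta$, and*

$$B(\xi)=y-p\cdot(\xi-\xi^*),\qquad |\xi-\xi^*|^2=y^2+2cB(\xi), \tag{2.3}$$

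$$(1-|p|)\,y^2\le aB(\xi). \tag{2.4}$$

*Proof.* Expanding squares gives (2.3) and
$$2aB(\xi)=|\xi-ap|^2+\big(\beta-a\sqrt{1-|p|^2}\big)^2.$$
This proves the first part of (2.2) and shows that $|\nabla B|^2\le2B/\beta$. The Hessian of $B$ has norm at most $1/\beta$, so Taylor's formula gives the second part.

Write $s=|p|$ and $B=B(\xi)$. By (2.3), $(y-B)^2\le s^2(y^2+2cB)$, that is,
$$(1-s^2)y^2\le B\,(2y-B+2s^2c).$$
Since $y-B=p\cdot\xi-s^2c\le sa-s^2c$, the last factor is at most $(1+s)(y+sc)\le(1+s)a$. This gives (2.4). □

LEMMA 2.2. *There is a measurable field $p$, with $|p|<1$ almost everywhere, such that for all $v\in X$*

$$\int_\Omega(u^*-z)v+\alpha\int_\Omega p\cdot\nabla v=0, \tag{2.5}$$

$$E(v)=\frac12\|v-u^*\|^2+\alpha\int_\Omega B_p(\nabla v). \tag{2.6}$$

*Moreover $\|p\|_{L^\infty}=\rho$. If $\rho<1$, then $\xi^*=\nabla u^*$ almost everywhere.*

*Proof.* The functional $\xi\mapsto\int|\xi|_\beta$ is convex and continuous on $L^1$. By Fenchel duality [13, Chapter III] and (2.1), there is a field with $|p|\le1$ such that
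$$\ell(v)=\frac12\|v-z\|^2+\alpha\int_\Omega\Big(p\cdot\nabla v+\beta\sqrt{1-|p|^2}\Big)$$
has infimum $f(u^*)$ over $X$. As $\ell$ is bounded below, its linear part is continuous in the $L^2$ norm. Hence $\ell(v)=f(u^*)+\frac12\|v-w\|^2$ for some $w\in L^2$. Since $f(v)=\ell(v)+\alpha\int B_p(\nabla v)$, property (2.1) forces $w=u^*$. This proves (2.5) and (2.6).

Let $a_j=|\nabla v_j|_\beta$. Then $\int a_j$ is bounded and $\int B_p(\nabla v_j)\to0$. On $Z=\{|p|=1\}$ we have $B_p(\nabla v_j)\ge\beta^2/(2a_j)$. Therefore $|Z|^2\le\int a_j\int_Za_j^{-1}\to0$.

If $\|p\|_{L^\infty}<1$, then (2.3) and (2.4) give $|\nabla v_j-\xi^*|^2\le Ca_jB_p(\nabla v_j)$. Thus $\nabla v_j\to\xi^*$ in $L^1$, and $\nabla u^*=\xi^*$ is bounded. Conversely, if $u^*\in W^{1,\infty}$, then (2.6) with $v=u^*$ and (2.2) give $p=\nabla u^*/|\nabla u^*|_\beta$. The remaining assertions follow. □

## 3. Fixed point iteration.

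Given $u\in X$, let $a=|\nabla u|_\beta$, and let $H_u$ be the space of $v\in X$ for which
$$\|v\|_u^2\stackrel{\rm def}{=}\|v\|^2+\alpha\int_\Omega\frac{|\nabla v|^2}{a}<\infty.$$
It is a Hilbert space because $(\int|\nabla v|)^2\le\int a\int|\nabla v|^2/a$. It contains $H^1(\Omega)$ and $u$ itself. We define $u^+=F(u)\in H_u$ by

$$\int_\Omega u^+v+\alpha\int_\Omega\frac{\nabla u^+\cdot\nabla v}{a}=\int_\Omega zv\qquad\text{for all }v\in H_u. \tag{3.1}$$

Thus $F$ maps $X$ into $X$. For Lipschitz $u$ we have $H_u=H^1(\Omega)$, and $F$ is the map considered in [11].

For a finite dimensional space $\mathcal U^N\subset W^{1,\infty}(\Omega)$, the map $F_N:\mathcal U^N\to\mathcal U^N$ is defined by (3.1) with $\mathcal U^N$ in place of $H_u$.

The progress made in one step is limited by the residual
$$R(u)\stackrel{\rm def}{=}\|u-u^*\|^2+\alpha\int_\Omega\frac{|\nabla u-ap|^2}{a}.$$
The integrand $|\xi-|\xi|_\beta\,p|^2/|\xi|_\beta$ and the function $B_p(\xi)$ are homogeneous of degree one and Lipschitz in the pair $(\xi,\beta)$, uniformly in $p$. In particular, $R$ and $E$ are continuous on $X$.

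LEMMA 3.1. *For $u\in X$ and $w\in H_u$,*

$$\|w-u^+\|_u^2\le\|w-u^*\|^2+\alpha\int_\Omega\frac{|\nabla w-ap|^2}{a}, \tag{3.2}$$

$$f(u)-R(u)\le f(u^+)\le f(u),\qquad R(u^+)\le20R(u). \tag{3.3}$$

*The same statements hold for $u,w\in\mathcal U^N$ and $u^+=F_N(u)$.*

*Proof.* By (3.1) and (2.5),
$$\langle w-u^+,v\rangle_u=\int_\Omega(w-u^*)v+\alpha\int_\Omega\Big(\frac{\nabla w}{a}-p\Big)\cdot\nabla v.$$
Taking $v=w-u^+$ gives (3.2). In particular $\|u-u^+\|_u^2\le R(u)$.

The derivative of $f$ at $u$ in the direction $u^+-u$ equals $-\|u-u^+\|_u^2$, so convexity gives $f(u^+)\ge f(u)-R(u)$. The inequality $f(u^+)\le f(u)$ is the usual descent property [11, Section 4]. Indeed, $u^+$ minimizes $\frac12\|v-z\|^2+\frac\alpha2\int(|\nabla v|_\beta^2/a+a)$, which majorizes $f(v)$ and agrees with it at $v=u$.

Finally, let $\xi=\nabla u$, $\zeta=\nabla u^+$, and $b=|\zeta|_\beta$. Then
$$\frac{|\zeta-bp|^2}{b}\le4\,\frac{|\xi-ap|^2}{a}+16\,\frac{|\zeta-\xi|^2}{a}.$$
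If $b\ge a/2$, this follows from $|\zeta-bp|\le|\xi-ap|+2|\zeta-\xi|$. If $b<a/2$, the left side is at most $4b<2a$, while $|\zeta-\xi|\ge a/2$. Hence $R(u^+)\le4R(u)+16\|u^+-u\|_u^2\le20R(u)$. □

## 4. Global contraction.

The upper bound in (1.4) rests on an inequality between vectors. It places no restriction on the sizes of the old gradient $\xi$ and the new gradient $\zeta$.

LEMMA 4.1. *Let $0<\rho<1$ and $|p|\le\rho$, and set*
$$\kappa=\max\{2\rho-1,\,0\},\qquad\lambda=\max\{1,\,(1-\rho)/\rho\}.$$
*Then, for all vectors $\xi$ and $\zeta$,*

$$B(\zeta)-\rho B(\xi)\le\lambda\Big(\frac{\zeta}{|\xi|_\beta}-p\Big)\cdot\big[(\zeta-\xi^*)-\kappa(\xi-\xi^*)\big]. \tag{4.1}$$

*Proof.* Keep the notation $a,c,y$ of Lemma 2.1. Write $B=B(\xi)$, $B^+=B(\zeta)$, and
$$b=|\zeta|_\beta,\qquad t=b-c,\qquad D=|\zeta-\xi^*|,\qquad m=p\cdot(\zeta-\xi^*).$$
Then $|m|\le\rho D$, and (2.3) gives $m=t-B^+$ and $D^2=t^2+2cB^+$. Since $\zeta-ap=(\zeta-\xi^*)-yp$,

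$$(\zeta-ap)\cdot(\zeta-\xi^*)=D^2-ym=t(t-y)+(a+c)B^+. \tag{4.2}$$

Next, $\zeta\cdot\xi+\beta^2\le ab$ implies $\zeta\cdot(\zeta-\xi)\ge b(t-y)$. Also $p\cdot(\zeta-\xi)=t-y-B^++B$. Therefore

$$(\zeta-ap)\cdot(\zeta-\xi)\ge(t-y)^2+a(B^+-B). \tag{4.3}$$

*The case $\rho\ge1/2$.* Here $\lambda=1$ and $\rho-\kappa=1-\rho$. Add (4.2) and (4.3) with weights $1-\kappa$ and $\kappa$. It follows that $a$ times the right side of (4.1) is at least
$$a(B^+-\rho B)+(1-\rho)aB+(t-y)(t-\kappa y).$$
By (2.4), the sum of the last two terms is at least
$$(1-\rho)^2y^2+(t-y)(t-\kappa y)=(t-\rho y)^2\ge0.$$

*The case $\rho<1/2$.* Here $\kappa=0$, $\lambda>1$, and $\lambda\rho=1-\rho$. By (2.4), $\rho aB\ge\lambda\rho^2y^2$. In view of (4.2), it suffices to show

$$aB^++\lambda ym\le\lambda(D^2+\rho^2y^2). \tag{4.4}$$

If $y\le0$, then $aB^+\le cB^+\le D^2/2$ and $ym\le(D^2+\rho^2y^2)/2$, so (4.4) holds.

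If $y>0$, put $\delta=D-t\ge0$. Then $cB^+=\delta D-\delta^2/2$, and
$$B^++\lambda m=t+(\lambda-1)m\le t+(1-2\rho)D=2\lambda\rho D-\delta.$$
As $a=c+y$, the right side of (4.4) exceeds the left by at least
$$\lambda(D-\rho y)^2+\delta(y-D)+\frac{\delta^2}2\ \ge\ (D-\rho y)^2-\delta(D-\rho y)+\frac{\delta^2}2\ \ge\ 0.\qquad\square$$

PROPOSITION 4.2. *$E(F(u))\le\rho E(u)$ for every $u\in X$.*

*Proof.* For $\rho=1$ this is (3.3). Let $0<\rho<1$, and put $e=u-u^*$ and $e^+=u^+-u^*$. Since $u^*$ is Lipschitz, $v=e^+-\kappa e$ lies in $H_u$. Subtracting (2.5) from (3.1) gives
$$\alpha\int_\Omega\Big(\frac{\nabla u^+}{a}-p\Big)\cdot\nabla v=-\int_\Omega e^+v\le-\frac12\|e^+\|^2+\frac{\kappa^2}2\|e\|^2.$$
Now integrate (4.1) with $\xi=\nabla u$ and $\zeta=\nabla u^+$. The result is
$$\frac\lambda2\|e^+\|^2+\alpha\int_\Omega B(\nabla u^+)\le\frac{\lambda\kappa^2}2\|e\|^2+\rho\alpha\int_\Omega B(\nabla u).$$
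Since $\lambda\ge1$ and $\lambda\kappa^2\le\rho$, the claim follows from (2.6). If $\rho=0$, the same argument applies with any number in $(0,1)$ in place of $\rho$. □

We turn to the lower bound. The slow initial guesses contain thin, steep layers perpendicular to the flux $p$. Such layers hardly disturb the flux, and each step multiplies their slope by about $|p|$.

Assume $\rho>0$. Fix a Lebesgue point $x_0\in\Omega$ of $p$ with $p(x_0)=sn$, where $|n|=1$ and $0<s<1$. By Lemma 2.2, $s$ may be taken arbitrarily close to $\rho$.

LEMMA 4.3. *There are sequences of Lipschitz functions $v$ and $\varphi$ (we suppress the index) with the following properties. One has $\nabla\varphi=gn+\omega$, where $g\ge0$ and $|\omega|\le2$. With $A=\int g>0$ and $\Lambda=\{g>0\}$,*

$$E(v)+\|\varphi\|^2+\|\omega\|^2+\int_\Lambda(1+|\nabla v|)+\int_\Omega g\,|p-sn|=o(A). \tag{4.5}$$

*If $\rho<1$, one may take $v=u^*$. In all cases,*

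$$E(v+\varphi)=\alpha(1-s)A+o(A),\qquad R(v+\varphi)=\alpha(1-s)^2A+o(A). \tag{4.6}$$

*Proof.* Fix a nonzero smooth function $\chi$, supported in the unit ball, with $0\le\chi\le1$. Let $\chi_r(x)=\chi((x-x_0)/r)$. Let $S_\tau$ be the $1$-periodic function with $S_\tau(0)=0$ whose slope is $1/\tau-1$ on $(0,\tau)$ and $-1$ on $(\tau,1)$. Set
$$\varphi(x)=\epsilon\,\delta\,\chi_r(x)\,S_\tau(x\cdot n/\delta),\qquad g(x)=\epsilon\,\chi_r(x)\big(1+S_\tau'(x\cdot n/\delta)\big).$$
For small $\delta$, the functions $\varphi$ and $\omega=\nabla\varphi-gn$ are bounded by $2\epsilon$ and supported in the ball of radius $r$, and $|\Lambda|\le C\tau r^d$. As $\delta\to0$, $g$ converges weak-star in $L^\infty$ to $\epsilon\chi_r$.

Let $r=\epsilon\to0$. For each such value, first choose $v$ with $E(v)\le\epsilon^2r^d$, using (2.1) or $v=u^*$. Next choose $\tau$ with $\tau(1+\|\nabla v\|_{L^\infty})\le\epsilon^2$. Finally choose $\delta$ sufficiently small. Then $A$ is comparable to $\epsilon r^d$, and the first four terms in (4.5) are $O(\epsilon^2r^d)$. The last term is $o(\epsilon r^d)$ because $x_0$ is a Lebesgue point.

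By (2.2), (2.6), and (4.5), the $L^2$ terms and the integrals over $\Omega\setminus\Lambda$ contribute $o(A)$ to $E(v+\varphi)$ and to $R(v+\varphi)$. On $\Lambda$, the two integrands equal $g(1-p\cdot n)$ and $g|n-p|^2$ up to an error $O(1+|\nabla v|)$, by the Lipschitz property noted in Section 3. Now (4.5) gives (4.6). □

THEOREM 4.4. *Let $\Omega$ be a bounded Lipschitz domain, $z\in L^2(\Omega)$, and $\alpha,\beta>0$. For every $\nu\ge1$,*
$$\sup_{u\in X,\ u\ne u^*}\frac{E(F^\nu(u))}{E(u)}=\rho^\nu.$$
*The supremum is unchanged if $u$ is required to be Lipschitz.*

*Proof.* Proposition 4.2 gives the upper bound and settles the case $\rho=0$. Otherwise, start the iteration from $u^0=v+\varphi$.

If $\rho=1$, then (3.3) and (4.6) give
$$E(u^\nu)\ge E(u^0)-20^\nu R(u^0)=\big(1-20^\nu(1-s)-o(1)\big)E(u^0),$$
and we let $s\to1$.

Suppose $0<\rho<1$, and take $v=u^*$. Constants may now depend on $\alpha$, $\beta$, and $G$. Put $\Phi(\eta)=|\eta|^2/(1+|\eta|)$, so that
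$$|\eta|\le1+\Phi(\eta),\qquad\Phi(\eta+\eta')\le4\Phi(\eta)+4\Phi(\eta').$$
Call a sequence $\psi$ *negligible* if $\|\psi\|^2+\int\Phi(\nabla\psi)=o(A)$. Sums of two negligible sequences are negligible. We claim that, for each fixed $k$,

$$u^k=u^*+s^k\varphi+\psi^k\quad\text{with }\psi^k\text{ negligible}. \tag{4.7}$$

This holds for $k=0$. Assume it for $k$, and write
$$\eta=\nabla(u^k-u^*)=s^kgn+\eta',\qquad\text{where }\int_\Omega\Phi(\eta')=o(A).$$
The weight $a=|\nabla u^k|_\beta$ is comparable to $1+|\eta|$. We apply (3.2) with $w=u^*+s(u^k-u^*)\in H_{u^k}$. Here $\|w-u^*\|^2=o(A)$, and
$$\nabla w-ap=N(\eta)\stackrel{\rm def}{=}s\eta-\big(|\xi^*+\eta|_\beta-c\big)p.$$
The map $N$ has Lipschitz constant at most $2$, and $N(0)=0$. Off $\Lambda$ we have $\eta=\eta'$, so $|N(\eta)|^2/a\le C\Phi(\eta')$. On $\Lambda$,
$$|N(\eta)|^2/a\le C|N(\eta)|\le C\big(g\,|sn-p|+1+\Phi(\eta')\big).$$
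Thus (3.2) and (4.5) give $\|u^{k+1}-w\|_{u^k}^2=o(A)$.

Let $\zeta=\nabla(u^{k+1}-w)$. Where $|\eta|\le1$, we have $\Phi(\zeta)\le C|\zeta|^2/a$. On the remaining set, $a\le C\Phi(\eta)$, and $\int\Phi(\eta)=O(A)$. Hence
$$\int_{\{|\eta|>1\}}\Phi(\zeta)\le\int_{\{|\eta|>1\}}|\zeta|\le C\Big(\int_\Omega\frac{|\zeta|^2}a\Big)^{1/2}\Big(\int_\Omega\Phi(\eta)\Big)^{1/2}=o(A).$$
So $\psi^{k+1}=s\psi^k+(u^{k+1}-w)$ is negligible, which proves (4.7).

Taking $k=\nu$ in (4.7) and using (2.6), we obtain
$$E(u^\nu)\ge\alpha\int_\Lambda\big[s^\nu g\,(1-p\cdot n)-C-2|\eta'|\big]=\alpha s^\nu(1-s)A+o(A).$$
By (4.6), the supremum is at least $s^\nu$. Now let $s\to\rho$. □

*Remark 1.* The upper bound is not special to denoising. Consider any finite dimensional cost $\Psi(U)+\sum_i|A_iU-b_i|_\beta$ with $\Psi$ convex and differentiable. Suppose that a minimizer $U^*$ and the reweighted iterate $U^+$ exist. Let $\tilde\Psi\ge0$ be $\Psi$ minus its tangent plane at $U^*$. Convexity gives
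$$\langle\tilde\Psi'(U^+),\,e^+-\kappa e\rangle\ge\tilde\Psi(U^+)-\kappa\tilde\Psi(U).$$
This replaces the estimate of $\int e^+v$ in Proposition 4.2. Hence each step multiplies the excess cost by at most
$$\max_i\frac{|A_iU^*-b_i|}{|A_iU^*-b_i|_\beta}.$$
This covers finite differences, color images, and deblurring with a noninjective blur.

## 5. Discrete approximations.

Let $U^*$ minimize $f$ over $\mathcal U^N$, and set
$$\gamma_N=\sup_{U\in\mathcal U^N,\ U\ne U^*}\frac{f(F_N(U))-f(U^*)}{f(U)-f(U^*)},\qquad\rho_N=\Big\|\frac{\nabla U^*}{|\nabla U^*|_\beta}\Big\|_{L^\infty}.$$

THEOREM 5.1. (i) *For every $\alpha,\beta>0$ and every $\mathcal U^N$, one has $\gamma_N\le\rho_N<1$.*

(ii) *If every element of $X$ is the limit in $X$ of a sequence $U_N\in\mathcal U^N$, then $\liminf\gamma_N\ge\rho$.*

(iii) *Let $\Omega$ be a box and $z\in L^\infty(\Omega)$. Let $\mathcal U^N$ consist of the continuous piecewise linear functions on quasi-uniform simplicial meshes of size $h\to0$. Then $\gamma_N\to\rho$.*

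*Proof.* (i) Identities (2.5) and (2.6) hold on $\mathcal U^N$ when $u^*$, $p$, and $E$ are replaced by $U^*$, $\nabla U^*/|\nabla U^*|_\beta$, and $f-f(U^*)$. The proof of Proposition 4.2 then applies unchanged.

(ii) By (2.1), $f(U^*)\to f(u^*)$. Approximating $u\in X\setminus\{u^*\}$ and using (3.3) gives $\liminf\gamma_N\ge1-R(u)/E(u)$. Now apply (4.6) and let $s\to\rho$. The case $\rho=0$ is trivial.

(iii) By (i) and (ii), it suffices to prove that $\nabla U^*\to\nabla u^*$ in $L^\infty$ when $G<\infty$. We use a compactness argument in the manner of Avellaneda and Lin [4]; see [12] for related finite element estimates.

*Step 1: a uniformly elliptic problem.* Add to $|\xi|_\beta$ a smooth convex radial function that vanishes for $|\xi|\le G+1$ and has second radial derivative $1$ for large $|\xi|$. The gradient $Q$ of the sum has a derivative $DQ$ that is bounded, Lipschitz, and uniformly positive definite. Let $T$ be truncation at the levels $\pm(\|u^*-z\|_{L^\infty}+1)$. Then $u^*$ satisfies

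$$\alpha\int_\Omega Q(\nabla u)\cdot\nabla V+\int_\Omega T(u-z)V=0 \tag{5.1}$$

for all $V\in H^1(\Omega)$. This is the Euler equation of a convex functional. Let $U$ minimize that functional over $\mathcal U^N$. Its excess over the minimum tends to zero and dominates a multiple of $\|\nabla(U-u^*)\|^2+\int\Phi(U-u^*)$. Hence $U\to u^*$ in $H^1$.

Reflect the mesh and the functions $z,u^*,U$ evenly across the faces of the box. Then (5.1) holds on $\mathbb R^d$, for $U$ with compactly supported finite element test functions. The De Giorgi–Nash estimate [15, Theorem 8.24], applied to the derivatives of $u^*$, shows that $\nabla u^*$ is uniformly continuous.

*Step 2: an energy estimate.* Let $\ell$ be affine and $W=U-\ell$. Let $\mathcal B_r$ denote concentric balls, with $h/r$ small. Then

$$\int_{\mathcal B_{r/2}}|\nabla W|^2\le Cr^{-2}\int_{\mathcal B_r}W^2+Cr^{d+2}. \tag{5.2}$$

To see this, subtract the constant $Q(\nabla\ell)$ from $Q(\nabla U)$ in (5.1). As in [21], test with the nodal interpolant $V$ of $\chi^2W$, where $\chi$ is a cutoff between $\mathcal B_{r/2}$ and $\mathcal B_{3r/4}$. In the $L^2$ norm of a single element, the inverse and interpolation estimates give
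$$h\|\nabla W\|\le C\|W\|,\qquad\|\nabla(\chi^2W-V)\|\le Ch\big(r^{-1}\|\chi\nabla W\|+r^{-2}\|W\|\big).$$
The interpolation error therefore contributes at most $C\|W\|(r^{-1}\|\chi\nabla W\|+r^{-2}\|W\|)$ on each element. Strong monotonicity of $Q$ and Young's inequality yield (5.2).

*Step 3: improvement of flatness.* Let $[W]_r$ be the root mean square of $W$ over $\mathcal B_r$, divided by $r$. We claim that there are constants $0<\epsilon_0\le\vartheta\le1/4$ with the following property. If
$$h\le\epsilon_0r,\qquad\sqrt r\le\epsilon\le\epsilon_0,\qquad[U-\ell]_r\le\epsilon,$$
then $[U-\ell']_{\vartheta r}\le\epsilon/2$ for some affine $\ell'$.

Suppose this fails along a sequence with $\epsilon_0\to0$. Rescale $(U-\ell)/(\epsilon r)$ to a function $\tilde W$ on the unit ball. By (5.2), a subsequence converges weakly in $H^1(\mathcal B_{1/2})$ and strongly in $L^2(\mathcal B_{1/2})$. The function $\tilde W$ solves a discrete linear equation with right side $O(r/\epsilon)\to0$ and coefficient matrix
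$$\int_0^1DQ(\nabla\ell+t\epsilon\nabla\tilde W)\,dt.$$
Along a further subsequence, these matrices converge in $L^2(\mathcal B_{1/2})$ to a constant positive definite matrix. Testing with interpolants of smooth functions shows that the limit of $\tilde W$ solves the corresponding homogeneous equation. On $\mathcal B_\vartheta$, the limit therefore differs from an affine function by at most $C_0\vartheta^2$, where $C_0$ depends only on $d$ and $Q$. If $\vartheta$ is fixed with $C_0\vartheta<1/2$, this is a contradiction.

*Step 4: conclusion.* Fix $\epsilon\le\epsilon_0$. Choose $r\le\epsilon^2$ small, and then $h$ small. The hypotheses of Step 3 then hold at every center $x$, with $\ell$ the tangent plane of $u^*$ at $x$. Iterate Step 3 until the radius first falls below $h/\epsilon_0$. The slope of the affine function changes by at most $C2^{-k}\epsilon$ at the $k$th step. The final ball contains the element containing $x$ and has comparable size. The inverse estimate gives $|\nabla U(x)-\nabla u^*(x)|\le C\epsilon$.

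Thus $U\to u^*$ in $W^{1,\infty}$. For small $h$ the modifications in Step 1 are inactive, so $U=U^*$. □

*Remark 2.* Linearization does not reveal the factor $\rho$. With $p_N=\nabla U^*/|\nabla U^*|_\beta$,
$$\langle F_N'(U^*)V,W\rangle_{U^*}=\alpha\int_\Omega\frac{(p_N\cdot\nabla V)(p_N\cdot\nabla W)}{|\nabla U^*|_\beta}.$$
So $F_N'(U^*)$ has norm at most $\rho_N^2$, which suggests the factor $\rho^4$ for the cost. The layers of Lemma 4.3 have arbitrarily small excess cost, but their gradients lie far outside the linear regime.

## 6. Dependence on the data and the parameters.

In this section $\Omega$ is convex. Regularity of the data is known to pass to the minimizer on convex domains; see [6] for moduli of continuity when $\beta=0$, and [19] for $W^{1,1}$. Here we need a Lipschitz minimizer from data that are not Lipschitz. For one-dimensional signals, thresholds for the formation of jumps were studied in [14].

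Define $\mathcal R(\sigma)=\sqrt{\sigma(2-\sigma)}$ for $0\le\sigma\le1$, with $\mathcal R=0$ for $\sigma<0$ and $\mathcal R=1$ for $\sigma>1$.

THEOREM 6.1. *Let $\Omega$ be bounded and convex, and let $z$ take values in an interval of length $M$. Then*

$$\rho\le\mathcal R\Big(\frac{M^2}{8\alpha\beta}\Big)\le\frac{M}{2\sqrt{\alpha\beta}}. \tag{6.1}$$

*In particular, $\rho<1$ if $M^2<8\alpha\beta$. On a box $(-L,L)\times\Omega'$, the datum $z=\frac M2\operatorname{sign}x_1$ has*

$$\rho\ge\mathcal R\Big(\frac{M^2}{8\alpha\beta}-\frac{\alpha}{2\beta L^2}\Big). \tag{6.2}$$

Letting $L\to\infty$ shows that neither the function $\mathcal R$ nor the constant $8$ can be improved.

THEOREM 6.2. *Let $\Omega$ be bounded and convex. Suppose $|z(x)-z(y)|\le H|x-y|^\theta$ with $1/3\le\theta<1$, and put*
$$K=H\alpha^{-(1-\theta)/2}\beta^{-(1+\theta)/2}.$$
*If $\theta>1/3$, then $\rho<1$ for all $\alpha,\beta>0$, and*

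$$\frac1{1-\rho}\le4\max\{1,2K\}^{4/(3\theta-1)}. \tag{6.3}$$

*Conversely, take a box $(-L,L)\times\Omega'$ with $HL^{1+\theta}\ge8\alpha$, and $z=\frac H2|x_1|^\theta\operatorname{sign}x_1$. If $\theta>1/3$, then $1/(1-\rho)\ge c_\theta K^{4/(3\theta-1)}$, where $c_\theta>0$ depends only on $\theta$. If $\theta=1/3$ and $K\ge11$, then $\rho=1$.*

For the proofs, measure lengths in units of $\sqrt{\alpha/\beta}$ and intensities in units of $\sqrt{\alpha\beta}$. This preserves $\rho$, $M^2/(\alpha\beta)$, $\alpha/(\beta L^2)$, and $HL^{1+\theta}/\alpha$, and it turns $H$ into $K$. We may therefore assume $\alpha=\beta=1$.

The next lemma is an application of the two-point maximum principle of Ishii and Lions [17], in the sharp form used by Andrews and Clutterbuck [3].

LEMMA 6.3. *Let $\psi\in C^2[0,\infty)$ be concave, with $\psi(0)=0$ and $\psi'>0$. Put*
$$\mathcal A\psi=\psi-\frac{\psi''}{(1+\psi'^2)^{3/2}}.$$
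*If $|z(x)-z(y)|\le2(\mathcal A\psi)(|x-y|/2)$ on $\Omega\times\Omega$, then $G\le\psi'(0)$.*

*Proof.* Exhaust $\Omega$ by smooth strictly convex domains $\Omega_j\Subset\Omega$. Let $z_j$ be mollifications of $z$ on $\Omega_j$, with radii tending to zero. They satisfy the same two-point inequality. The uniformly elliptic problem
$$u-\nabla\cdot\frac{\nabla u}{\sqrt{1+|\nabla u|^2}}-\frac1j\Delta u=z_j\quad\text{in }\Omega_j,$$
with zero normal derivative, has a solution $u=u_j\in C^2(\overline\Omega_j)$ [18, Chapter 10].

Suppose that $u(x)-u(y)-2\psi(|x-y|/2)$ has a positive maximum. At a maximum point $x\ne y$. Neither point lies on the boundary: by strict convexity and $\psi'>0$, moving it along the inward normal would increase the function. Hence $\nabla u(x)=\nabla u(y)=\psi'n$, where $n=(x-y)/|x-y|$.

Take second derivatives in the directions $(n,-n)$ and $(\tau,\tau)$ with $\tau\perp n$. This gives
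$$u_{nn}(x)-u_{nn}(y)\le2\psi'',\qquad u_{\tau\tau}(x)-u_{\tau\tau}(y)\le0.$$
Subtracting the equations at $x$ and $y$, we find
$$u(x)-u(y)\le z_j(x)-z_j(y)+2\psi''\big[(1+\psi'^2)^{-3/2}+1/j\big]\le2\psi,$$
a contradiction. By concavity of $\psi$, it follows that $|\nabla u_j|\le\psi'(0)$.

The function $u_j$ minimizes the cost on $\Omega_j$ with datum $z_j$ and the added term $\frac1{2j}\int|\nabla u|^2$. A subsequence converges locally uniformly to a function $u$ with $|\nabla u|\le\psi'(0)$. Lower semicontinuity gives $f(u)\le f(v)$ for all $v\in C^\infty(\overline\Omega)$. By (2.1), $u=u^*$. □

In both examples, $z$ is an odd function of $x_1$ alone. If $u^*$ is not Lipschitz, then $\rho=1$ and the lower bounds hold. If it is Lipschitz, Jensen's inequality and uniqueness show that $u^*=u(x_1)$ with $u$ odd. Then (2.5) becomes

$$P'=u-z,\qquad u'=\frac P{\sqrt{1-P^2}},\qquad u(0)=P(L)=0,\qquad|P|\le\rho<1. \tag{6.4}$$

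*Proof of Theorem 6.1.* Let $\sigma=M^2/8$. For the first inequality in (6.1) we may assume $0<\sigma<1$. Define $\psi$ by
$$\psi(0)=0,\qquad\psi'=\frac{k\sqrt{2-k^2}}{1-k^2},\qquad k=\frac{M/2-\psi}{\sqrt2}.$$
The right side is smooth and increasing in $k\in[0,\sqrt\sigma]$, and it vanishes at $k=0$. So $\psi$ exists on $[0,\infty)$, is concave, and has $\psi'>0$. It satisfies $(1+\psi'^2)^{-1/2}=1-k^2$. Differentiating this identity gives $\mathcal A\psi=M/2$. Lemma 6.3 now yields $\sqrt{1-\rho^2}\ge1-\sigma$, that is, $\rho\le\mathcal R(\sigma)$. The second inequality in (6.1) is $\mathcal R(\sigma)\le\sqrt{2\sigma}$.

For the step datum, (6.4) shows that
$$\tfrac12(M/2-u)^2-\big(1-\sqrt{1-P^2}\big)$$
is constant on $(0,L)$. Since $\int_0^L(M/2-u)=P(0)$, there is a point where $|M/2-u|\le1/L$. Thus the constant is at most $1/(2L^2)$. Evaluating it at $0$ gives $1-\sqrt{1-\rho^2}\ge\sigma-1/(2L^2)$, which implies (6.2). □

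*Proof of Theorem 6.2.* For $\Gamma\ge1$, let $l=(1+\Gamma^2)^{-3/4}$ and
$$\psi(t)=\frac\Gamma2\big(t+l-le^{-t/l}\big).$$
Since $0<\psi'\le\psi'(0)=\Gamma$,
$$\mathcal A\psi\ge\psi-l^2\psi''=\frac\Gamma2(t+l).$$
Consequently
$$2(\mathcal A\psi)(t/2)\ge\Gamma(t/2)^\theta l^{1-\theta}\ge\tfrac12\Gamma^{(3\theta-1)/2}t^\theta.$$
For $\theta>1/3$, Lemma 6.3 applies with $\Gamma=\max\{1,2K\}^{2/(3\theta-1)}$. Then (6.3) follows from the elementary bounds

$$1+G^2\le\frac1{1-\rho}\le2(1+G^2). \tag{6.5}$$

For the converse, assume (6.4) with $z(x)=Kx^\theta/2$ on $(0,L)$. Since $u$ is Lipschitz and $\theta<1$, we have $u<z/2$ for small $x>0$. As long as this persists, $P'\le-Kx^\theta/4$, and so
$$1-P(x)>P(0)-P(x)\ge Kx^{1+\theta}/8.$$
It cannot persist up to $L$, because $P(L)=0$ and $KL^{1+\theta}\ge8$. Let $x_0$ be the first positive point where $u=z/2$. On $(0,x_0)$,
$$u'\le(1-P)^{-1/2}\le(8/K)^{1/2}x^{-(1+\theta)/2}.$$
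Integrating and using $u(x_0)=Kx_0^\theta/4$ gives
$$K^3x_0^{3\theta-1}\le\frac{512}{(1-\theta)^2}.$$
For $\theta=1/3$ this says $K^3\le1152$. If $K\ge11$, therefore, $u^*$ is not Lipschitz. For $\theta>1/3$ it gives
$$G\ge\frac{u(x_0)}{x_0}=\frac K4x_0^{\theta-1}\ge c'_\theta K^{2/(3\theta-1)},$$
and (6.5) completes the proof. □

*Remark 3.* Estimate (6.1) is a counterpart, for the excess cost, of the results for large $\alpha$ and for small data in [11, Theorem 5.3 and Corollary 5.4]. It has the same factor $\alpha^{-1/2}$, but it involves neither the mesh, the dimension, nor the size of the convex domain.

The gain for small $\alpha$ in [11, Theorem 5.2] has no such counterpart. As $\alpha\to0$, $u^*\to z$ in $L^2$, so $\liminf G\ge\|\nabla z\|_{L^\infty}$. Hence $\rho$ does not tend to zero unless $z$ is constant, and $\rho\to1$ unless $z$ is Lipschitz.
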